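# Lower Bounds and Algorithms for Summarizing Internet Traffic with Few Rate Adaptations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that summarizes traffic in a cache of $k$ flows must occasionally lower its sampling rate and evict flows. Cohen, Duffield, Kaplan, Lund, and Thorup (IMC 2007) made these *rate adaptations* rare by confining the rate to a geometric grid, at the price of higher variance. We study how far this tradeoff can be improved. We allow any unbiased algorithm that reports only cached flows, admits a flow only when one of its packets arrives, and does not know when the stream ends.

Suppose that traffic can force the rate down to $e^{-L}$, and that we accept $\rho$ times the variance bound available with unlimited adaptations. For fixed $\rho>1$ and $L\le\ln k$, the optimal expected number of adaptations is $L/\lambda\pm O(1)$, where $(e^\lambda-1)/\lambda=\rho$. The geometric grid attains this once its first step is randomized. For larger $L$ and $k\to\infty$, it remains asymptotically optimal among algorithms that retain very large flows, and within a factor $2+o(1)$ among all algorithms.

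Weaker guarantees can be met with far fewer adaptations. If the variance bound discounts only the $\eta k$ largest flows, with $1/\eta$ not an integer, the optimal saving for large $\rho$ is a factor of $\lfloor1/\eta\rfloor$. If it discounts none, we give an algorithm that is asymptotically optimal both as $\rho\to1$ and as $\rho\to\infty$.

**Keywords:** NetFlow, sample-and-hold, rate adaptation, subpopulation queries, lower bounds.

## 1. INTRODUCTION

Network operators use sketches of packet streams to estimate the traffic of subpopulations of flows that are chosen after the measurement ends. A sketch lists at most $k$ flows, each with an *adjusted weight*. The estimate for a subpopulation is the sum of the adjusted weights of its listed flows.

Adaptive NetFlow (ANF), adaptive sample-and-hold (ASH), and their step-counting versions SNF and SSH stay within $k$ flows by lowering the sampling rate whenever the cache overflows [6]. In their *pure* form they evict one flow at a time, and can perform about $k\ln(m/k)$ rate adaptations on $m$ packets. Since an adaptation is costly, Cohen et al. [6, Section 4] proposed *discretized* versions that multiply the rate by a fixed $\mu<1$. The number of adaptations drops to about $\log_{1/\mu}(m/k)$, while the variance bound grows by up to $1/\mu$. Their experiments explore this tradeoff [6, Section 7.4].

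A designer has many other options. New flows could be admitted at a different rate from the one applied to old flows. Evictions could depend on the counts, and estimators could use the whole history. We ask whether any such design needs fewer adaptations for the same accuracy.

### Overview

The pure algorithms estimate a subpopulation of $w$ packets with variance at most $\tau w$. Roughly, $\tau$ is the traffic per cache entry after the largest flows, the *elephants*, have been given their own entries. We allow variance $\rho\tau w$ on streams with $\tau\le e^L$.

Our lower bounds permit unlimited computation and side memory. They assume unbiased estimates, an unknown stopping time, and a sketch made of cached flows, each admitted when one of its packets arrived. Every step that evicts flows counts as one adaptation.

*Any number of elephants.* Let $(e^\lambda-1)/\lambda=\rho$. A randomly shifted geometric grid makes at most $L/\lambda+1$ adaptations in expectation. When $L\le\ln k$, meaning that the traffic never calls for a rate below $1/k$, this is optimal up to an additive constant depending on $\rho$. For larger $L$ and $k\to\infty$, it is asymptotically optimal if very large flows must be retained, and within a factor $2+o(1)$ otherwise (Theorem 5.1). For $\rho$ near 1, the shift roughly halves the number of adaptations that the fixed grid needs.

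*A limited number of elephants.* Suppose that $\tau$ discounts at most $\eta k$ flows, where $1/\eta$ is not an integer. For large $k$ and $\rho$, the optimum is
$$\frac{L}{\lfloor1/\eta\rfloor\,(\ln\rho+\ln\ln\rho\pm O(1))}\pm O(1)$$
(Theorem 5.2). The dependence on memory is a staircase. To leading order, spare entries save nothing until the cache can hold two full sets of elephants.

*No elephants.* Suppose that $\tau$ is based on total traffic, and let $k,L\to\infty$. Then about $L/\lambda$ adaptations suffice for $\rho=\lambda+(1-e^{-\lambda})/\lambda$, which is linear rather than exponential in $\lambda$. This number of adaptations is optimal up to an absolute constant factor, and the factor tends to 1 as $\rho\to1$ or $\rho\to\infty$ (Theorem 5.3).

## 2. RELATED WORK

Rate adaptation for counting samples appears in Gibbons and Matias [13], and Estan et al. [11] implemented it for NetFlow. The bound $(k+1)\ln m$ on the expected number of adaptations of the pure algorithms is from [7]; see [6, Lemma 4.1]. It is nearly tight for those algorithms [10]. The closest work is the discretized design of [6], whose rank-based analysis we reuse. Ting [16] gives a general framework for unbiased estimation under adaptive thresholds. We know of no earlier lower bound that relates variance to the number of adaptations for arbitrary algorithms.

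Several of our ingredients are known. Randomly shifting a geometric sequence is classical in search and online bidding [1, 4]. Our constant for $\mu=1/2$ is $1/\ln2$, which also appears, up to a periodic fluctuation, in Flajolet's analysis of adaptive sampling for distinct counts [12]. Error bounds that discount the largest flows are standard for heavy hitters [3]. Geometrically growing weights are a familiar way to force changes in a tracked sample; see, for example, [14].

Using spare memory to batch evictions is also standard; see q-MAX [2]. Running a pure algorithm in $k/(1+\lambda)$ entries, with the rest as a buffer, gives $\rho\approx1+\lambda$ for the total-traffic bound. Our third algorithm improves on this for every $\lambda$.

VarOpt [9] minimizes average variance for aggregated data, and we use it as a subroutine. Summaries of unaggregated data that improve on the accuracy of [6] appear in [8, 15], without a limit on the number of evicting steps. Stable sampling [5] trades accuracy against the number of individual changes to a sample. Here an eviction of any size has unit cost.

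## 3. SKETCHING MODEL

Let $w(f)$ be the number of packets of flow $f$, and let $w(J)=\sum_{f\in J}w(f)$.

An algorithm maintains an initially empty cache of at most $k\ge3$ flows. When a packet arrives, the algorithm may evict any set of flows, and may then insert the flow of that packet. A step that evicts flows, including by overwriting them, is a *rate adaptation*. The adaptations divide the run into *phases*, during which the cache only grows. All other computation and storage is free.

When the stream ends, the algorithm outputs adjusted weights $A(f)$, with $A(f)=0$ for uncached flows. We write $A(J)=\sum_{f\in J}A(f)$. The end is not announced in advance, so a run defines a sketch for every prefix.

Let $W_i$ be the number of packets outside the $i$ largest flows. For $0\le h\le k-2$, define
$$\tau_h=\min_{0\le i\le h}\frac{W_i}{k-1-i}.$$
Given $h$ and $L\ge0$, a stream is *admissible* if $\tau_h\le e^L$. Since $\tau_h$ never decreases as packets arrive, prefixes of admissible streams are admissible. An algorithm is *$\rho$-accurate* if, for every admissible stream and every subpopulation $J$,
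$$\mathrm E\,A(J)=w(J),\qquad \mathrm{Var}\,A(J)\le\rho\,\tau_h\,w(J).\tag{1}$$
The pure algorithms are 1-accurate for every $h$ (Section 6.1).

Let $R_h=R_h(k,L,\rho)$ be the infimum, over $\rho$-accurate algorithms, of the worst-case expected number of adaptations on an admissible stream. Increasing $h$ strengthens the requirement, so
$$R_0\le R_1\le\dots\le R_{k-2}.$$

We use two consequences of (1). An uncached flow has error $w(f)$, so
$$\Pr[f\text{ is not cached}]\le\rho\tau_h/w(f).\tag{2}$$
For a one-packet flow, Cauchy–Schwarz gives
$$\Pr[f\text{ is cached}]\ge\frac1{\mathrm E\,A(f)^2}\ge\frac1{1+\rho\tau_h}.\tag{3}$$

Our bounds involve the functions
$$\varphi(\lambda)=\frac{e^\lambda-1}{\lambda},\qquad\psi(\lambda)=\lambda+\frac{1-e^{-\lambda}}{\lambda}.$$
Both increase from 1 to $\infty$ on $\lambda>0$, and both equal $1+\lambda/2+O(\lambda^2)$ near zero.

## 4. SKETCHING ALGORITHMS

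### Shifted grid

Draw $U$ uniformly from $[0,1)$, and let
$$G=\{1\}\cup\{e^{-\lambda(U+j)}:j=0,1,\dots\}.$$
Write $\lfloor x\rfloor_G$ for the largest point of $G$ that is at most $x$.

As in [6], packets have independent uniform ranks in $(0,1)$, and the rank of a flow is its smallest packet rank so far. Let $s$ be the $(k+1)$st smallest flow rank, or 1 if there are at most $k$ flows. The sampling rate is $p=\lfloor s\rfloor_G$, and the flows of rank below $p$ are cached. The adjusted weight of a flow is its number of packets of rank below $p$, divided by $p$.

This is discretized ANF with $\mu=e^{-\lambda}$, except that the first step multiplies the rate by $\mu^U$.

We say that an algorithm *retains elephants* if, on every admissible stream, with probability at least $1-1/\ln k$ its cache contains all flows with at least $\tau_{k-2}\ln^3k$ packets.

**LEMMA 4.1.** *For every $h$, the shifted grid is $\varphi(\lambda)$-accurate and makes at most $1+L/\lambda$ adaptations in expectation on an admissible stream. For fixed $\lambda$ and sufficiently large $k$, it retains elephants.*

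The proof is in Section 6.1. For a fixed grid, ASH, SNF, and SSH cache the same flows as ANF and have unbiased, uncorrelated adjusted weights of no larger variance [6, Sections 5.4–5.6 and 8.2]. The lemma therefore covers them too. Our theorems need only ANF.

### Deferred eviction

Fix an integer $q\ge1$, and simulate the shifted grid with $k'=\lfloor k/q\rfloor$ entries. Flows that the simulation evicts stay in the real cache with adjusted weight zero. At every $q$th simulated adaptation, remove all flows that are not in the simulated cache.

**LEMMA 4.2.** *Suppose that $k'\ge h+2$, and let $c=(k-1-h)/(k'-1-h)$. Deferred eviction is $c\varphi(\lambda)$-accurate. On an admissible stream it makes at most $(1+(L+\ln c)/\lambda)/q$ adaptations in expectation.*

PROOF. A real phase spans at most $q$ simulated phases, each involving at most $k'$ flows, so the cache never overflows. Replacing $k$ by $k'$ multiplies $\tau_h$ by at most $c$. Now apply Lemma 4.1. □

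### Block sampling

We use the following property of VarOpt [9]. Given records with positive weights of total $t$, and an integer $k_0\ge1$, it keeps at most $k_0$ records. The new weights are unbiased, have nonpositive covariances, and sum to $t$. A kept record of weight $x$ receives weight at most $\max\{x,t/k_0\}$.

The algorithm has parameters $\beta>0$ and an integer $d\ge1$. Define
$$z=\frac1{1+\beta},\qquad Z_x=\sum_{u=0}^{x-1}z^u,\qquad\kappa=\frac{Z_d}{\beta d}.$$
Let $t_0=0$ and $t_{j+1}=t_j+\lfloor\beta t_j\rfloor+1$. Block $j$ consists of packets $t_j+1,\dots,t_{j+1}$. Draw $V$ uniformly from $\{0,\dots,d-1\}$. At the start of block $j$:

1. If $j\equiv V\pmod d$, apply VarOpt to the stored records with $k_0=\lceil\kappa\rceil$.
2. Choose a uniform position in the block. When that packet arrives, store it as a record whose weight is the block length.

The cache holds the flows of the stored records, and $A(f)$ is the total weight of the records of $f$.

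**LEMMA 4.3.** *Block sampling uses at most $d+\lceil\kappa\rceil$ entries. It is unbiased, and on a stream of $m$ packets it satisfies $\mathrm{Var}\,A(J)\le\beta m\,w(J)$. For $m\ge1/\beta$, the number of adaptations is at most*
$$1+\frac1d\left(2+\frac1\beta+\frac{\ln(\beta m)}{\ln(1+\beta)}\right).$$

The proof is in Section 6.2.

## 5. THE NUMBER OF RATE ADAPTATIONS

Each lower bound below uses only the prefixes of one fixed stream. It therefore holds even for an algorithm that knows everything about that stream except where it stops.

### 5.1 Any number of elephants

**THEOREM 5.1.** *Fix $\rho>1$, and let $\lambda=\varphi^{-1}(\rho)$ and $h=k-2$. Then $R_h\le L/\lambda+1$. With implied constants depending only on $\rho$:*

1. *If $L\le\ln k$, then $R_h\ge L/\lambda-O(1)$.*
2. *If $L\ge\ln k$, then $R_h\ge\left(\frac12-O\!\left(\frac1{\ln k}\right)\right)L/\lambda$.*
3. *If $L\ge\ln k$, every $\rho$-accurate algorithm that retains elephants makes at least $\left(1-O\!\left(\frac{\ln\ln k}{\ln k}\right)\right)L/\lambda$ adaptations in expectation on some admissible stream.*

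The hard stream has $k$ flows of size 1, then $k$ of size $B$, then $k$ of size $B^2$, and so on. Each new generation squeezes the sample of older flows into less space. To postpone its next adaptation, the algorithm must thin that sample before the space is needed. The proof in Section 6.3 measures the resulting variance.

### 5.2 A limited number of elephants

**THEOREM 5.2.** *Fix $\eta\in(0,1)$ such that $1/\eta$ is not an integer. Let $q=\lfloor1/\eta\rfloor$ and $h=\lfloor\eta k\rfloor$. There is $C=C(\eta)$ such that, for all sufficiently large $k$ and $\rho$ and all $L\ge0$,*
$$\frac{L}{q(\ln\rho+\ln\ln\rho+C)}-1\ \le\ R_h\ \le\ \frac{L}{q(\ln\rho+\ln\ln\rho-C)}+C.$$

Equivalently, for large $\lambda$ and $L\to\infty$, the best variance factor attainable with $L/\lambda$ adaptations is $\Theta(e^{\lambda/q}/\lambda)$. The proof is in Section 6.4.

### 5.3 No elephants

**THEOREM 5.3.** *There is an absolute constant $C$ such that, for fixed $\rho>1$ and $k,L\to\infty$,*
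$$\max\left\{\frac1\rho,\ \frac{1-C(\rho-1)^{1/3}}{2(\rho-1)}\right\}-o(1)\ \le\ \frac{R_0}{L}\ \le\ \frac1{\psi^{-1}(\rho)}+o(1).$$
*For $\rho=1$, sufficiently large $k$, and $L\ge2\ln k$, we have $R_0=\Theta(kL)$.*

The proof is in Section 6.5. We have $\psi^{-1}(\rho)\ge\rho-1$, and $\psi^{-1}(\rho)\sim2(\rho-1)$ as $\rho\to1$. The two bounds are therefore within an absolute constant factor, which tends to 1 at both ends of the range of $\rho$. The last statement shows that the linear dependence on $k$ in the pure algorithms cannot be removed while keeping their variance bound.

### 5.4 Relation between the algorithms

A fixed grid has limiting variance factor $e^\lambda$. Rounding loses at most this factor. To see that it can lose this much, take $(1+\xi)ke^{j\lambda}$ one-packet flows. For fixed $\xi>0$ and large $k$, the rate falls to at most $e^{-(j+1)\lambda}$ with high probability. Then let $j$ grow and $\xi$ shrink.

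| $\mu=e^{-\lambda}$ | Fixed grid [6], any $h$ | Shifted grid, any $h$ | Buffering, $h=0$ | Block sampling, $h=0$ |
|---|---|---|---|---|
| general | $e^\lambda$ | $\varphi(\lambda)$ | $1+\lambda$ | $\psi(\lambda)$ |
| 0.9 | 1.111 | 1.055 | 1.105 | 1.054 |
| 0.5 | 2 | 1.443 | 1.693 | 1.414 |
| 0.1 | 10 | 3.909 | 3.303 | 2.693 |
| 0.01 | 100 | 21.50 | 5.605 | 4.820 |

**Table 1: Limiting variance factor $\rho$ with about $L/\lambda$ adaptations, computed from the formulas.**

Because $R_h$ increases with $h$, Theorem 5.3 and Theorem 5.2 with $\eta=2/3$ also bound $R_{k-2}$ from below. Hence, for $k,L\to\infty$, the gap in Theorem 5.1(2) closes as $\rho\to1$ and as $\rho\to\infty$, with no assumption about retaining elephants.

## 6. DEFERRED PROOFS

### 6.1 The shifted grid

We prove Lemma 4.1. With at most $k$ flows, the rate stays at 1 and the sketch is exact. Assume that there are more.

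*Unbiasedness and covariances.* We use the conditioning argument of [6, 7]. Let $s_f$ be the $k$th smallest rank among flows other than $f$, and let $p_f=\lfloor s_f\rfloor_G$. The flow $f$ is cached exactly when its rank is below $p_f$, and in that case $p=p_f$. Given $U$ and the other flows' ranks, $p_fA(f)$ is therefore binomial with parameters $w(f)$ and $p_f$. Thus
$$\mathrm E\,A(f)=w(f),\qquad\mathrm{Var}\,A(f)=w(f)\,\mathrm E[1/p_f-1].$$

For $f\ne g$, round down the $(k-1)$st smallest rank of the remaining flows to obtain $p_{fg}$. Both flows are cached exactly when both ranks are below $p_{fg}$, and then $p=p_{fg}$. Conditioning in the same way gives $\mathrm E[A(f)A(g)]=w(f)w(g)$, so variances add.

*Variance.* Fix $i\le h$. Remove $f$ and the $i$ largest flows, leaving $n\le W_i$ packets. At least $k-i$ of them have rank at most $s_f$. The reciprocal of the $j$th smallest of $n$ uniform ranks has mean $n/(j-1)$ for $j\ge2$. Hence $\mathrm E[1/s_f]\le W_i/(k-1-i)$, and minimizing over $i$ gives $\mathrm E[1/s_f]\le\tau_h$. The same argument gives $\mathrm E[1/s]\le\tau_h$. Without rounding, this proves that pure ANF is 1-accurate.

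For fixed $x\in(0,1)$, the quantity $\ln(x/\lfloor x\rfloor_G)$ is uniform on $[0,\lambda)$. Therefore $\mathrm E[1/p_f]=\varphi(\lambda)\,\mathrm E[1/s_f]$, which proves (1).

*Adaptations.* Their number is at most one plus the number of grid points in $(s,1)$. By Jensen's inequality, its expectation is at most $1+\mathrm E[\ln(1/s)]/\lambda\le1+L/\lambda$.

*Elephants.* Write $\tau=\tau_{k-2}$ and $p_0=e^{-\lambda}/(2\tau\ln k)$. Markov's inequality gives $p\ge p_0$ with probability at least $1-1/(2\ln k)$. If $i$ attains the minimum defining $\tau$, at most $i+W_i/\tau=k-1$ flows have more than $\tau$ packets. A flow with at least $\tau\ln^3k$ packets has rank at least $p_0$ with probability at most $\exp(-e^{-\lambda}\ln^2k/2)$. A union bound completes the proof for large $k$. □

### 6.2 Block sampling

We prove Lemma 4.3. At most $d$ records are added before the first reduction or between consecutive reductions, which gives the space bound. The inequalities $t_j\ge j$ and $t_{j+1}\ge(1+\beta)t_j$ bound the number of blocks, and hence the number of adaptations.

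Let $Y_a$ be the weight of the record of packet $a$, or zero if there is none. Condition on $V$. When $a$ arrives, $\mathrm E\,Y_a=1$. For an earlier packet $b$, the product $Y_aY_b$ is zero if the packets share a block, and has mean 1 otherwise. VarOpt preserves means and does not increase the means of such products. The weights are therefore unbiased and nonpositively correlated, also after averaging over $V$. It remains to show that $\mathrm{Var}\,Y_a\le\beta m$.

Suppose that the stream ends in block $n$ and that $a$ lies in block $n-x$. The variable $u=(n-V)\bmod d$ is uniform on $\{0,\dots,d-1\}$. Also, $t_{n-i}\le z^im$ for $0\le i\le n$.

- If $u\ge x$, no reduction has occurred since $a$ arrived, so $Y_a\le1+\beta z^xm$.
- If $u<x$, every reduction so far had total weight at most $t_{n-u}\le z^um$. Since $\beta\le1/\kappa$, we get $Y_a\le1+z^um/\kappa$.

A nonnegative variable of mean 1 that is at most $1+y$ has variance at most $y$. Thus, for $x\le d$,
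$$\mathrm{Var}\,Y_a\le\beta m\left(z^x\,\frac{d-x}{d}+\frac{Z_x}{Z_d}\right)\le\beta m\,\frac{z^xZ_{d-x}+Z_x}{Z_d}=\beta m.$$
The second inequality uses $Z_{d-x}/Z_d\ge(d-x)/d$, which holds because $z^u$ decreases in $u$. For $x>d$ only the second case occurs, and the bound is $mZ_d/(d\kappa)=\beta m$. □

### 6.3 Any number of elephants

In this section $h=k-2$, $\rho=\varphi(\lambda)$, and implied constants depend only on $\rho$. We first analyze one generation.

**LEMMA 6.1.** *Consider a prefix of $T$ packets in which no flow has more than $T/k$ packets. Append new flows one after another. Let checkpoint $u$ be the moment when $k-u$ new flows have arrived in full. Let $2\le v\le k$, and suppose that the stream is admissible through checkpoint $v$.*

*For a $\rho$-accurate algorithm, let $b_u$ be the probability that one of these $k-u$ flows is uncached at checkpoint $u$. The expected number $R$ of adaptations between checkpoints $k$ and $v$ satisfies*
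$$R\ge\frac{\ln(k/v)}{\lambda}-O\Big(1+\sum_{u=v}^{k}\frac{b_u}{u}\Big).$$

PROOF. Call the flows of the prefix *old*. At checkpoint $u$, let $N_u$ be the number of cached old flows, $X$ the sum of their adjusted weights, and $S$ the sum of the squares of those weights. Discounting the new flows shows that $\tau_h\le T/(u-1)$. By (1),
$$\mathrm E\,X=T,\qquad\mathrm{Var}\,X\le\frac{\rho T^2}{u-1},\qquad\mathrm E\,S\le\frac{\rho T^2}{u-1}+\frac{T^2}{k}.$$

Put $M=e^\lambda$, and note that $M>\rho$. For real $x\in[v,k)$ and $u=\lfloor x\rfloor$, define
$$y(x)=\min\{M,\ x/N_u\},$$
with $y(x)=M$ if $N_u=0$. We bound the integral $\int(M-y(x))\,dx/x$ from both sides.

*Accuracy makes the integral large.* Cauchy–Schwarz gives $X^2\le N_uS$, so $y(x)X^2\le xS$. Also, $X^2\ge T^2-2T|X-T|$. Taking expectations gives
$$\mathrm E\,y(x)\le\frac{\rho x}{u-1}+\frac xk+2M\sqrt{\frac{\rho}{u-1}}=\rho+\frac xk+O(x^{-1/2}).$$
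The last two terms have bounded integrals against $dx/x$ on $[v,k)$. Hence
$$\mathrm E\int_v^k(M-y(x))\frac{dx}{x}\ge(M-\rho)\ln\frac kv-O(1).\tag{4}$$

*Each phase contributes a bounded amount.* Call a checkpoint *good* if all new flows so far are cached. The checkpoints that are not good contribute at most $M\sum_ub_u/u$ to the expectation in (4).

No old flow receives another packet, so $N_u$ has a constant value $N$ within a phase. At a good checkpoint, the capacity of the cache forces $N\le u\le x$. If $N=0$, the phase contributes nothing. Otherwise its good checkpoints contribute at most
$$\int_N^{MN}\Big(M-\frac xN\Big)\frac{dx}{x}=M\lambda-(M-1)=\lambda(M-\rho).$$
The expected number of phases is $R+1$. The left side of (4) is therefore at most
$$(R+1)\lambda(M-\rho)+M\sum_u b_u/u.$$
Dividing by $\lambda(M-\rho)$ proves the lemma. □

PROOF OF THEOREM 5.1. The upper bound is Lemma 4.1.

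For the lower bounds, let generation $j=0,1,\dots$ consist of $k$ flows of $B^j$ packets each, where $B\ge2$ is an integer. Flows arrive one after another. The first $j+1$ generations have $T_j$ packets, where $kB^j\le T_j\le2kB^j$. They can serve as the prefix in Lemma 6.1, with generation $j+1$ supplying the new flows.

For $0\le j\le L/\ln B$, put $v_j=1+\lceil T_je^{-L}\rceil$. Then
$$\ln(k/v_j)\ge\min\{\ln k,\ L-j\ln B\}-\ln4.$$
If $v_j\le k$, the stream is admissible through checkpoint $v_j$ of generation $j+1$. End the stream at the last such checkpoint, or take the empty stream if there is none. Indices with $v_j>k$ contribute a negative lower bound and may be included for free.

Suppose that $\sum_ub_u/u\le D$ in every generation. Summing Lemma 6.1 shows that the expected number of adaptations is at least
$$\frac1\lambda\sum_{0\le j\le L/\ln B}\min\{\ln k,\ L-j\ln B\}-O\Big((1+D)\Big(1+\frac L{\ln B}\Big)\Big).\tag{5}$$

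For parts 1 and 2, take $B=k^2$. By (2) and a union bound,
$$b_u\le\frac{k\rho T_j}{(u-1)B^{j+1}}\le\frac{2\rho}{u-1},$$
so $D=O(1)$. The sum in (5) equals $L$ when $L\le\ln k$, and is always at least $L/2$.

For part 3, take $B=k$, so that the sum in (5) equals $L$. When $u-1\ge2\ln^3k$, each new flow has at least $\tau_h\ln^3k$ packets, and thus $b_u\le1/\ln k$. Using $b_u\le1$ for smaller $u$ gives $D=O(\ln\ln k)$. □

### 6.4 A limited number of elephants

We prove Theorem 5.2. Implied constants depend only on $\eta$.

*Upper bound.* Since $\eta<1/q$, the constant $c$ of Lemma 4.2 is bounded for large $k$. Choose $\lambda$ with $\varphi(\lambda)=\rho/c$. Then $\lambda\ge\ln(\rho/c)$ and $e^\lambda\ge\lambda\rho/c$. It follows that $\lambda\ge\ln\rho+\ln\ln\rho-O(1)$, and Lemma 4.2 gives the claim.

*Lower bound.* Put $\sigma=q+1-k/h$. For large $k$, this number lies in $(0,1]$ and is bounded away from zero. Let
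$$B=1+\left\lceil\frac{2h\rho\ln\rho}{\sigma(k-1-h)}\right\rceil,\qquad g=1+\left\lfloor\frac L{\ln B}\right\rfloor.$$
Send generations $j=0,\dots,g-1$, where generation $j$ has $h$ flows of $B^j$ packets each. Place a checkpoint at the end of each generation. At checkpoint $j$,
$$\tau_h\le\frac{hB^j}{(B-1)(k-1-h)}\le\frac{\sigma B^j}{2\rho\ln\rho}\le e^L,$$
so the stream is admissible. Let $D_j$ count the flows of generation $j$ that are uncached at checkpoint $j$. By (2), $\mathrm E\,D_j\le\sigma h/(2\ln\rho)$.

Consider a phase that contains $n$ checkpoints. Nothing is evicted between them, so summing over these checkpoints gives
$$\sum(h-D_j)\le k=(q+1-\sigma)h.$$
If $n>q$, then $\sum D_j\ge(n-q-1+\sigma)h\ge(n-q)\sigma h$. In all cases, therefore, $n\le q+\sum D_j/(\sigma h)$.

Let $R$ be the expected number of adaptations. Summing over phases and taking expectations gives
$$g\le q(R+1)+\frac{g}{2\ln\rho}.$$
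The claim follows from $g\ge L/\ln B$ and $\ln B\le\ln\rho+\ln\ln\rho+O(1)$. □

### 6.5 No elephants

The main step is the case of $\rho$ close to 1. High accuracy forces the cache to be almost full. It also forces the adjusted weights to be almost equal, so new flows must enter at a steady pace. Together these facts limit the length of a phase.

**LEMMA 6.2.** *Consider a stream of $m$ one-packet flows. Let $\varepsilon>0$, let $T_0$ be an integer with $k\le T_0\le m/2$, and put $\theta_t=(1+\varepsilon)t/k$. Suppose that at every time $t\in[T_0,m]$ the sketch is unbiased and satisfies*
$$\mathrm E\,A(f)^2\le\theta_t,\qquad\mathrm{Var}\,A(J)\le\theta_t|J|$$
*for all $f$ and $J$. With $\gamma=\max\{\varepsilon,1/(\varepsilon k)\}^{1/3}$, the expected number of adaptations is at least*
$$(1-O(\gamma))\,\frac{\ln(m/(2T_0))}{2\varepsilon},$$
*where the implied constant is absolute.*

PROOF. We may assume that $\gamma$ is below a small absolute constant, since otherwise the claim is vacuous. Fix an integer $T\in[T_0,m/2]$, and set
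$$\ell=\lceil\gamma\varepsilon T\rceil,\qquad n=\lceil1/\varepsilon\rceil,\qquad\Lambda=\lceil2/\gamma\rceil,\qquad T'=T+n\ell.$$
Since $\gamma\varepsilon T\ge\gamma^{-2}$ and $\varepsilon\le\gamma^3$, we have $\gamma T\le n\ell\le(1+O(\gamma))\gamma T$. In particular, $T'\le2T$.

Divide the packets in $(T,T']$ into windows $I_1,\dots,I_n$ of length $\ell$. Let $a_j$ be the number of flows of $I_j$ that are cached at the end of $I_j$. Let $g_j$ be the number of consecutive adaptation-free windows ending with $I_j$, capped at $\Lambda$. Thus $g_j=0$ if $I_j$ contains an adaptation.

*There is little free space.* By the first inequality of (3), the expected number of cached flows at time $t$ is at least $t/\theta_t=k/(1+\varepsilon)$. The expected free space is therefore at most $\varepsilon k$.

If $I_i,\dots,I_j$ contain no adaptation, then $a_i+\dots+a_j$ is at most the free space just before $I_i$. For each $i$, apply this to the longest such run starting at $I_i$, and sum over $i$. Each $a_j$ is counted at least $g_j$ times, so
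$$\mathrm E\sum_jg_ja_j\le n\varepsilon k.\tag{6}$$

*The weights are nearly equal.* Let $A$ be the sketch at time $T'$, and write $\theta=\theta_{T'}$. Let $\Delta=\sum(A(f)-\theta)^2$, summed over the flows cached at that time. Then
$$\mathrm E\,\Delta\le\theta T'-2\theta T'+\theta^2k=\varepsilon\theta T'.$$
Every real $x$ satisfies $x\le(1+\gamma)\theta+(x-\theta)^2/(4\gamma\theta)$. A one-packet flow cannot enter the cache after its arrival, so at most $a_j$ flows of $I_j$ are cached at time $T'$. Using (6),
$$\mathrm E\sum_jg_jA(I_j)\le(1+\gamma)\theta n\varepsilon k+\frac{\Lambda\varepsilon T'}{4\gamma}\le n\ell\Big(\frac1\gamma+O(1)\Big).\tag{7}$$
For the last step, the first term is $(1+O(\gamma))n\varepsilon T$, where $\varepsilon T\le\ell/\gamma$. The second is $O(\varepsilon T/\gamma^2)=O(\gamma T)=O(n\ell)$.

*Phases are short.* We have $\theta/\ell=O(1/(\gamma\varepsilon k))=O(\gamma^2)$. The variance bound for $I_j$ then gives
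$$\mathrm E[g_jA(I_j)]\ge\ell\,\mathrm E\,g_j-\Lambda\sqrt{\theta\ell}\ge\ell\,(\mathrm E\,g_j-O(1)).$$
Together with (7), this yields $\mathrm E\sum_jg_j\le n(1/\gamma+O(1))$, and hence
$$\mathrm E\sum_j(\Lambda-g_j)\ge n(1/\gamma-O(1)).$$

Split the windows into runs, starting a new run at each window that contains an adaptation. Each run contributes at most $\Lambda(\Lambda+1)/2=(2+O(\gamma))/\gamma^2$ to the last sum. The expected number $R$ of adaptations in $(T,T']$ therefore satisfies
$$R+1\ge(1-O(\gamma))\frac{n\gamma}{2}\ge(1-O(\gamma))\frac{\gamma}{2\varepsilon}.$$
Since $\gamma/\varepsilon\ge\gamma^{-2}$ and $\ln(T'/T)\le(1+O(\gamma))\gamma$, it follows that
$$R\ge(1-O(\gamma))\frac{\ln(T'/T)}{2\varepsilon}.$$
Apply this to consecutive intervals, starting at $T_0$ and continuing until the time exceeds $m/2$. □

PROOF OF THEOREM 5.3. Let $\beta=\rho/(k-1)$ and $m=\lfloor(k-1)e^L\rfloor$. The admissible streams are those with at most $m$ packets, and $\rho\tau_0=\beta t$ at time $t$.

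For the upper bound, fix $0<\lambda<\psi^{-1}(\rho)$ and take $d=\lceil\lambda/\beta\rceil$ in Lemma 4.3. As $k\to\infty$, we have $\beta(d+\lceil\kappa\rceil)\to\psi(\lambda)<\rho$, so the records fit in the cache. The algorithm is $\rho$-accurate and makes at most $(1+o(1))L/\lambda$ adaptations. Now let $\lambda$ approach $\psi^{-1}(\rho)$.

For the lower bounds, use $m$ one-packet flows. Each phase has at most $k$ insertions, so (3) gives
$$k(R_0+1)\ge\sum_{t=1}^m\frac1{1+\beta t}\ge\frac1\beta\ln\frac{1+\beta m}{1+\beta}.$$
Thus $R_0/L\ge1/\rho-o(1)$.

Next, by (1), the hypotheses of Lemma 6.2 hold whenever
$$\varepsilon\ge\frac{\rho k}{k-1}-1+\frac k{T_0}.$$
For fixed $\rho>1$, take $T_0=\lceil kL\rceil$ and equality above. Then $\varepsilon\to\rho-1$, $\gamma\to(\rho-1)^{1/3}$, and $\ln(m/(2T_0))=(1-o(1))L$. This gives the second lower bound.

Finally, let $\rho=1$ and $L\ge2\ln k$. Take $T_0=k^2$ and $\varepsilon=c/k$ for a large absolute constant $c$. For large $k$, the factor $1-O(\gamma)$ is at least $1/2$ and $\ln(m/(2T_0))\ge L/3$. Hence $R_0=\Omega(kL)$. Pure ANF is 1-accurate and makes at most $(k+1)\ln m=O(kL)$ adaptations in expectation [6, Lemma 4.1]. □

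## 7. CONCLUSION

The discretization of [6] was introduced to suit router implementation. With a random first step, it is optimal in our model up to an additive constant, when the variance bound discounts any number of elephants and the traffic never calls for a rate below $1/k$. In that range, further savings require a weaker guarantee on skewed traffic.

Two constants remain undetermined for intermediate $\rho$. One is the leading constant of $R_0$. The other is the leading constant of $R_{k-2}$ when $L$ is much larger than $\ln k$ and the algorithm need not retain elephants.
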